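\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathfrak{M}_n}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sign}{sign}

\title{Divergence Privacy and Mean Estimation:\\ Sharp Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating a $d$-dimensional mean from data with $k$ moments under $f$-divergence privacy. One formula, explicit in $f$, gives the risk up to constants for every sample size, dimension, privacy level and $k>1$. It requires a growth condition on $f$, which total variation, Hellinger, Kullback-Leibler, R\'enyi and (approximate) differential privacy all satisfy, and which we show cannot be dropped. The formula closes the gaps in the mean estimation bounds of Barber and Duchi. For total variation privacy and $2<k<\infty$, neither their upper nor their lower bound is tight, and the optimal estimator improves on both subsampling and noise addition. We also find divergences that forbid the release of any observation yet allow estimation from $d^\beta$ observations, for each $0<\beta<1/2$.
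\end{abstract}

\section{Introduction}

This paper asks how the choice of a privacy definition affects the accuracy with which one can estimate a population mean. We work in the framework of Barber and Duchi~\cite{BD}, who call a procedure private if changing one observation moves its output distribution by at most $\alpha$ in a given $f$-divergence. They study distributions on $\R^d$ with $\E\|X\|^k\le1$. Under differential privacy~\cite{DMNS} they identify the minimax squared error, but under weaker definitions their bounds do not meet. For total variation (TV) privacy, for instance, they place the cost of privacy between
\begin{equation}\label{eq:old}
\Big(\frac{1}{n^2\alpha^2}\Big)^{1-1/k}
\qquad\text{and}\qquad
\Big(\frac{d}{n^2\alpha^2}\Big)^{1-1/k}.
\end{equation}
They ask for sharp bounds. They also ask about other divergences, which might allow accurate estimation while excluding procedures that publish a random observation.

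Later work has concentrated on $(\eps,\delta)$-differential privacy and its close relatives. Fingerprinting, or tracing, arguments~\cite{BUV,DSSUV,KLSU,CWZ} give the dimension dependence for bounded or Gaussian data. Steinke and Ullman~\cite{SU} obtain the factor $\log(1/\delta)$ when $\delta\le n^{-1-\Omega(1)}$, and extensions to heavy tails appear in~\cite{KMS,Nar}. Under a moment bound on the norm, Lowy and Razaviyayn~\cite{LR} give the rate for concentrated differential privacy, and Lowy~\cite{Lowy} gives the $(\eps,\delta)$ rate up to logarithms when $\delta\lesssim\min\{1/n,\eps^2/d\}$. Some restriction on $\delta$ is needed for these rates, because subsampling eventually does better~\cite{KU}. Feldman, Lyu and Talwar~\cite{FLT} derive lower bounds from mutual information, a method that also covers Kullback-Leibler (KL) privacy. The closest work on total variation is that of Ullah et al.~\cite{UMRRA} on convex risk minimization. Their upper bound is the better of subsampling and Gaussian noise. Their lower bounds either have no dimension dependence or assume that the output has a bounded density. We know of no earlier result that determines the risk for a general divergence.

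Our main result (Theorem~\ref{thm:main}) does so for all divergences that satisfy a growth condition. For TV privacy and $k\ge2$ it gives the rate
\begin{equation}\label{eq:tv}
\frac1n+\min\Big\{1,\ \frac{1}{n\alpha},\ \frac{d^{1-2/k}}{(n\alpha)^{2-2/k}}\Big\}.
\end{equation}
When $2<k<\infty$, the exponent of $d$ lies strictly between those in~\eqref{eq:old}. When also $1\ll d\ll n\alpha$, the last term is smaller than the guarantees of both subsampling and the noisy truncated mean. The theorem further shows how the growth of $f$ controls the dimension dependence: for a divergence with $f(t)\sim t\log^\beta t$, constant accuracy requires a sample of order $d^{\min\{\beta,1/2\}}$.

Section~\ref{sec:defs} gives the definitions, the main theorem and its consequences (Table~\ref{tab}). Section~\ref{sec:lower} develops the lower bound. Section~\ref{sec:upper} constructs a matching estimator and shows that the growth condition cannot be removed. Section~\ref{sec:open} lists open questions, and the longer proofs are in the appendices.

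\paragraph{Notation}
All norms are Euclidean. Samples $x_{1:n}$ and $x'_{1:n}$ are \emph{neighbors} if they differ in at most one entry. The letters $c,C$ denote positive universal constants whose values may change, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and set $0\cdot\infty=0$.

\section{Definitions of privacy and the minimax rate}\label{sec:defs}

An estimator $\widehat\theta$ is drawn from a channel (Markov kernel) $Q(\cdot\mid x_{1:n})$ from $(\R^d)^n$ to $\R^d$. We first describe the constraints on $Q$, and then state the resulting risk.

\subsection{Divergence privacy and regular divergences}

Let $f:(0,\infty)\to\R\cup\{+\infty\}$ be convex with $f(1)=0$. For distributions $P,P'$ with densities $g,g'$, let $D_f(P\|P')=\int g'f(g/g')$, with the usual limiting values where a density vanishes.

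\begin{definition}[Divergence privacy~\cite{BD}]
The channel $Q$ is $(f,\alpha)$-private if $D_f(Q(\cdot\mid x_{1:n})\|Q(\cdot\mid x'_{1:n}))\le\alpha$ for all neighbors $x_{1:n},x'_{1:n}$.
\end{definition}

The constraint applies to both orderings of a pair, so we symmetrize $f$ and define
\[
\psi(u)=\frac{f(1+u)+(1+u)f(1/(1+u))}{u},\qquad u>0.
\]
The numerator is convex and nonnegative and vanishes at $0$, so $\psi$ is nonnegative and nondecreasing. With $\psi(0)=0$ and $\psi(\infty)=\lim_{u\to\infty}\psi(u)$, we have
\begin{equation}\label{eq:sym}
D_f(P\|P')+D_f(P'\|P)=\int|g-g'|\,\psi\Big(\frac{|g-g'|}{g\wedge g'}\Big).
\end{equation}

\begin{definition}[Regularity]
For $p\ge1$, the function $f$ is \emph{$p$-regular} if there is a $u_*\in[0,\infty]$ such that $\psi(u)/u^{1/p}$ is nondecreasing on $(0,u_*]$ and $\psi(u)/u^p$ is nonincreasing on $(u_*,\infty)$.
\end{definition}

The choice $u_*=0$ allows any $\psi$ that grows at most polynomially at every scale. The choice $u_*=\infty$ allows any $\psi$ that grows at least polynomially at every scale, however fast.

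\begin{example}\label{ex:regular}
The following functions are all $2$-regular (Appendix~\ref{app:examples}).
\begin{enumerate}
\item[(a)] $f(t)=(t-e^\eps)_+$. With $\alpha=\delta$ this is $(\eps,\delta)$-differential privacy. It is pure differential privacy when $\delta=0$ and TV privacy when $\eps=0$.
\item[(b)] $f(t)=\frac12(\sqrt t-1)^2$ (squared Hellinger distance) and $f(t)=t\log t$ (KL divergence).
\item[(c)] $f(t)=t^\lambda-1$ for any $\lambda>1$. With $\alpha=e^{(\lambda-1)\eps}-1$ this is $(\lambda,\eps)$-R\'enyi privacy~\cite{Mir}.
\item[(d)] $f_\beta(t)=(t-1)_+(\log t)_+^\beta$ for $0<\beta\le1$.
\end{enumerate}
\end{example}

\subsection{A formula for the minimax risk}

For $1<k<\infty$, let $\mathcal P_k$ contain the distributions on $\R^d$ with $\E\|X\|^k\le1$, and let $\mathcal P_\infty$ contain those supported on the unit ball. With $\theta(P)=\E_P[X]$, the minimax risk is
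\[
\MM=\inf_{Q\ (f,\alpha)\text{-private}}\ \sup_{P\in\mathcal P_k}\ \E_{P,Q}\|\widehat\theta-\theta(P)\|^2,
\]
where $X_1,\dots,X_n$ are i.i.d.\ from $P$. A moment bound of $r^k$ multiplies the risk by $r^2$.

Our formula compares procedures that use an observation with probability $q$ and, when they use it, let it shift the output by $s$ standard deviations of the noise.

\begin{definition}[Admissible pairs]
A pair $(q,s)\in(0,1]\times(0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
q\,(1-e^{-\ell})\,\psi\big(q(e^\ell-1)\big)\le\alpha e^{t^2}
\qquad\text{for all }0\le t\le\sqrt d,\text{ where }\ell=s^2+st.
\end{equation}
\end{definition}

Taking $\inf\emptyset=\infty$, define
\[
R(N)=1\wedge\inf_{(q,s)\text{ admissible}}\Big\{\frac1{Nq}+\frac{d}{(Nqs)^2}\Big\},
\qquad
R^\star=\sup_{0<N\le n}\Big(\frac Nn\Big)^{2-2/k}R(N).
\]
The two terms in $R(N)$ are the variances due to sampling and to noise. The real parameter $N$ is the expected number of nonzero observations under a sparse distribution. Since $N^2R(N)$ is nondecreasing, $R^\star=R(n)$ when $k=\infty$.

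\begin{theorem}\label{thm:main}
Let $n,d\ge1$, $k\in(1,\infty]$ and $\alpha\ge0$. If $f$ is $p$-regular, then
\[
\frac cp\,R^\star\ \le\ \MM\ \le\ CR^\star .
\]
For an arbitrary $f$ the upper bound remains true, and
$\MM\ge c\sup_{0<N\le n}(N/n)^{2-2/k}\big(R(N)\wedge d^{-1}\big)$.
\end{theorem}

We prove the lower bounds in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The last assertion shows that no regularity is needed in bounded dimension, or for bounded data once $R(n)\le1/d$. For the standard definitions the formula has a closed form; Appendix~\ref{app:cor} proves the next two results.

\begin{corollary}\label{cor:table}
Let $2\le k\le\infty$, take $a$ and $\mu>0$ from any row of Table~\ref{tab}, and put $v=d/(n\mu)^2$ and $w=1/(na)$. Then, omitting the terms with $w$ when $a=0$,
\begin{equation}\label{eq:closed}
\MM\asymp\frac1n+\min\big\{1,\ w,\ v^{1-1/k},\ v^{1-2/k}w^{2/k}\big\}.
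\end{equation}
\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Privacy type & $a$ & $\mu^2$\\ \hline\hline
Total variation, $\alpha\le1$ & $\alpha$ & $\alpha^2$\\ \hline
Squared Hellinger, $\alpha\le1$ & $\alpha$ & $\alpha$\\ \hline
Kullback-Leibler & $0$ & $\alpha$\\ \hline
$(\lambda,\eps)$-R\'enyi & $0$ & $\eps/\lambda+\eps^2/(\eps+d)$\\ \hline
$(\eps,\delta)$-differential, $\delta\le1$ & $\delta$ & $\delta^2+\eps^2/(\eps+\Lambda)$\\ \hline
\end{tabular}
\caption{\label{tab}Parameters of the minimax rate~\eqref{eq:closed}, where $\Lambda=d\wedge\log(e+\eps/\delta)$. The upper and lower bounds match up to universal constants in every row.}
\end{table}

The first row gives~\eqref{eq:tv}. The term $w$ is the cost of subsampling, and $v^{1-1/k}$ is the cost of truncating and adding noise. The last term of~\eqref{eq:closed} comes from protecting small observations by noise and large ones by subsampling. The KL row, and the last row for small $\delta$, agree with what the methods cited in the introduction give.

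\begin{corollary}\label{cor:beta}
Let $f=f_\beta$, $\alpha=1$ and $k=\infty$. Put $\gamma=\beta/(1-\beta)$ if $\beta<1/2$, and $\gamma=1$ otherwise. Then
\[
\MM\asymp1\wedge\frac1n\Big(1\vee\frac dn\Big)^{\gamma}.
\]
In particular, the sample size needed for a small constant risk is of order $d^{\min\{\beta,1/2\}}$.
\end{corollary}

Each $f_\beta$ has $\psi(\infty)=\infty$. It therefore forces neighboring output distributions to be mutually absolutely continuous, and so excludes the release of a random observation. When $\beta<1/2$ it nevertheless needs polynomially fewer observations than KL privacy.

\section{Lower bounds on mean estimation}\label{sec:lower}

A divergence bound for neighbors need not give any useful bound in the same divergence for samples that differ in several entries. We therefore pass to a quantity that does extend along chains. For $P,P'$ with densities $g,g'$, let
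\[
H(u)=\int\big(|g-g'|-u\,(g\wedge g')\big)_+ .
\]
Then $P(E)\le(1+u)P'(E)+H(u)$ for each event $E$, and likewise with $P,P'$ exchanged. Appendix~\ref{app:obs} proves the following facts, of which the second is the usual group privacy bound.

\begin{observation}\label{obs}
(1) Suppose $D_f(P\|P')\vee D_f(P'\|P)\le\alpha$. If $z\mapsto u(z)$ is nondecreasing and $\psi(u(0))>0$, then
\[
H(u(0))\le\frac{2\alpha}{\psi(u(0))}
\qquad\text{and}\qquad
\int_0^SH(u(z))\,dz\le2\sup_{0\le z\le S}\frac{\alpha z}{\psi(u(z))}.
\]
(2) Given distributions $P_0,\dots,P_K$, let $H_i$ correspond to the pair $P_{i-1},P_i$. For each event $E$,
\begin{align}
P_K(E)&\le(1+u)^KP_0(E)+(1+u)^{K-1}\textstyle\sum_iH_i(u),\label{eq:chain1}\\
|P_K(E)-P_0(E)|&\le(1+u)^{K-1}\big(KuP_0(E)+\textstyle\sum_iH_i(u)\big).\label{eq:chain2}
\end{align}
\end{observation}

\paragraph{Our approach}
As in other tracing arguments~\cite{BUV,DSSUV}, we show that an accurate estimate is correlated with the observations. We handle moments by mixing with a point mass at zero~\cite{BD}, and we repeat observations, as in~\cite{SU}. A sharp bound for general $f$ needs two further ingredients. First, we choose the number of repetitions so that an estimator cannot obtain its correlation from a few observations alone. Second, we arrange the distinct observations in noisy clusters. Group privacy makes a large correlation with a cluster center rare. An identity then expresses the correlation on this rare event through the members of the cluster, and we apply privacy again to each member.

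\subsection{A tracing inequality}

The next theorem, proved in Appendix~\ref{app:trace}, does not refer to any particular divergence.

\begin{theorem}\label{thm:trace}
There is a universal $c_0\in(0,1)$ with the following property. Let $\mu>0$, $\kappa\ge1$ and $1\vee\mu\le t\le\sigma\le\sqrt d$, and put $u(z)=(e^{2\mu t}-1)e^{z^2/32}$. Suppose that the output distributions of $Q$ on every pair of neighbors satisfy
\begin{equation}\label{eq:A}
\int_0^{20\sigma}H(u(z))\,dz\le\kappa\mu
\end{equation}
and, if $t>1\vee\mu$, also
\begin{equation}\label{eq:B}
H(u(0))\le4\mu t\,e^{-t^2}.
\end{equation}
Then for every $0<N\le n\wedge\frac{c_0d}{\kappa\mu\sigma}$,
\[
\sup_{P\in\mathcal P_k}\E_{P,Q}\|\widehat\theta-\theta(P)\|^2\ge c_0\Big(\frac Nn\Big)^{2-2/k}\frac{\sigma^2}{d}.
\]
\end{theorem}

\subsection{Mean estimation under divergence privacy}

We now show that the hypotheses of Theorem~\ref{thm:trace} hold whenever a suitable curve of pairs $(q,s)$ is inadmissible.

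\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix an $(f,\alpha)$-private channel and $N_0\in(0,n]$. If $f$ is $p$-regular, let $\rho=R(N_0)$. For the assertion about arbitrary $f$, let $\rho=R(N_0)\wedge d^{-1}$ and $p=1$. We show that the maximum risk is at least $(c/p)(N_0/n)^{2-2/k}\rho$.

Suppose first that $\rho\le2/N_0$. Let $\pi=N_0/n$ and $\eta^2=\rho/32$. Let $P_\pm$ put mass $1-\pi$ at $0$, mass $\pi(1\pm\eta)/2$ at $\pi^{-1/k}e_1$, and the rest at $-\pi^{-1/k}e_1$. These distributions lie in $\mathcal P_k$ and have means $\pm\pi^{1-1/k}\eta e_1$. The KL divergence between their $n$-fold products is at most $3N_0\eta^2\le3/16$, so Le Cam's method and Pinsker's inequality give the claim.

Now let $\rho>2/N_0$, and put $\mu=2\sqrt{d/\rho}/N_0$ and $s_0=\sqrt{d\rho}$, so that $\mu<s_0\le\sqrt d$. For $s\in[\mu,s_0]$ and $q=\mu/s$,
\[
\frac1{N_0q}+\frac d{(N_0qs)^2}\le\frac\rho2+\frac\rho4<R(N_0).
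\]
Thus $(q,s)$ is inadmissible: there is a $t_s\in[0,\sqrt d]$ such that, with $\ell_s=s^2+st_s$,
\begin{equation}\label{eq:inadm}
\frac\mu s\,(1\wedge\ell_s)\,\psi\Big(\frac\mu s(e^{\ell_s}-1)\Big)>\alpha e^{t_s^2}.
\end{equation}
Set $t=1\vee\mu\vee t_\mu$ and $\sigma=t\vee s_0$, and let $u(z)$ be as in Theorem~\ref{thm:trace}. Since $\ell_\mu\le2\mu t$, inequality~\eqref{eq:inadm} at $s=\mu$ gives $\psi(u(0))>0$ and $\alpha/\psi(u(0))\le(1\wedge\ell_\mu)e^{-t_\mu^2}$. If $t>1\vee\mu$, then $t=t_\mu$, and Observation~\ref{obs} yields~\eqref{eq:B}. Moreover,
\begin{equation}\label{eq:base}
t\alpha/\psi(u(0))\le2\mu.
\end{equation}
This is immediate if $t=\mu$. If $t=1\vee t_\mu$, it follows from $1\wedge\ell_\mu\le\mu(1+t_\mu)$.

Let $\lambda=20\sqrt p$. We claim that $\alpha z/\psi(u(z))\le2\lambda\mu$ for all $z\le20\sigma$.
\begin{itemize}
\item If $z\le\lambda t$, this follows from~\eqref{eq:base} and monotonicity. When $\rho\le1/d$ we have $\sigma=t$, so this is the only case, and regularity is not used.
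\item If $u(z)\le u_*$, regularity gives $\psi(u(z))\ge e^{z^2/(32p)}\psi(u(0))$. By~\eqref{eq:base}, $\alpha z/\psi(u(z))\le2\mu ze^{-z^2/(32p)}\le\lambda\mu$.
\item Otherwise $z>\lambda t$ and $u(z)>u_*$. Then $\sigma=s_0$, and $s=z/\lambda$ lies in $[1\vee\mu,s_0]$. Put $y=(\mu/s)(e^{\ell_s}-1)$. As $u(z)\ge\mu e^{\lambda^2s^2/32}$ and $st_s\le ps^2/4+t_s^2/p$,
\[
y/u(z)\le\exp\big(s^2+st_s-\lambda^2s^2/32\big)\le e^{t_s^2/p}.
\]
Hence $\psi(y)\le e^{t_s^2}\psi(u(z))$, by regularity if $y>u(z)$ and by monotonicity otherwise. Now~\eqref{eq:inadm} gives $\alpha/\psi(u(z))\le\mu/s=\lambda\mu/z$.
\end{itemize}
By Observation~\ref{obs}, condition~\eqref{eq:A} holds with $\kappa=4\lambda$. Apply Theorem~\ref{thm:trace} with
\[
N=\frac{c_0d}{\kappa\mu\sigma}=\frac{c_0}{2\kappa}\cdot\frac{s_0}\sigma\,N_0\le N_0 .
\]
The maximum risk is at least $c_0(N_0/n)^{2-2/k}(N/N_0)^2\sigma^2/d=\frac{c_0^3}{4\kappa^2}(N_0/n)^{2-2/k}\rho$, and $\kappa^2=6400p$.
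\end{proof}

\section{Upper bounds for mean estimation}\label{sec:upper}

Our estimator modifies the noisy truncated mean of~\cite{BD} by sampling each observation at a rate that depends on its norm. Privacy amplification by sampling~\cite{BBG} and inverse probability weighting are both standard. The noise $W$ has the hyperbolic density
\begin{equation}\label{eq:noise}
\nu(w)\propto e^{-V(w)},\qquad V(w)=\sqrt{d^2+d\|w\|^2}.
\end{equation}
It resembles a standard Gaussian near the origin and the $K$-norm noise of~\cite{HT} in the tails, so one noise distribution serves for every $f$.

\paragraph{A mechanism for every divergence}
If $R^\star\ge1/2$, we output $0$. Otherwise let $r(x)=1\vee\|x\|$, and call $x$ \emph{retained} if $r(x)^{2-2k}>2R^\star$. (When $k=\infty$, we retain the points with $r(x)=1$ and read all powers of $1$ as $1$.) For a retained $x$, the value $N=n\,r(x)^{-k}$ has $R(N)\le R^\star r(x)^{2k-2}<1$. Some admissible pair $(q,s)=(q(x),s(x))$ therefore has $1/(Nq)+d/(Nqs)^2<2R^\star r(x)^{2k-2}$, which implies
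\begin{equation}\label{eq:choice}
\frac{r(x)^2}{nq(x)}\le2R^\star r(x)^k
\qquad\text{and}\qquad
\frac{r(x)}{nq(x)}\le s(x)\sqrt{\frac{2R^\star}{d}}.
\end{equation}
To make the choice measurable, take the first such pair in a fixed countable dense set of admissible pairs. With independent $B_i\sim\mathsf{Bernoulli}(q(X_i)/12)$, our estimator is
\begin{equation}\label{eq:est}
\widehat\theta=\frac1n\sum_{i:\,X_i\text{ retained}}\frac{12B_i}{q(X_i)}X_i+24\sqrt{\frac{2R^\star}{d}}\;W.
\end{equation}
The next result, proved in Appendix~\ref{app:upper}, completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:upper}
For every $f$, this estimator is $(f,\alpha)$-private and has risk at most $CR^\star$ over $\mathcal P_k$.
\end{proposition}

\paragraph{A mechanism for an irregular divergence}
Regularity fails if $\psi$ is flat over some range and later rises abruptly. This happens when one imposes TV privacy and pure differential privacy together, a combination studied by Ghazi and Issa~\cite{GI}. In that case the formula can fail too, as we prove in Appendix~\ref{app:irregular}.

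\begin{proposition}\label{prop:irregular}
Let $k=\infty$, and let $f(t)=|t-1|/2$ on $[1/5,5]$ and $f(t)=\infty$ elsewhere. For every sufficiently large $d$ there are $n$ and $\alpha$ for which $R^\star\ge c$ and $\MM\le C/\sqrt d$.
\end{proposition}

\section{Summary and open questions}\label{sec:open}

For regular divergences, the minimax risk of mean estimation reduces to the scalar condition~\eqref{eq:adm}, and one family of estimators attains it. The resulting rates close the gaps for TV, KL and approximate differential privacy in~\cite{BD}. They also show that every sample size exponent between $d^0$ and $d^{1/2}$ arises from some divergence.

We have not determined the risk for irregular divergences in high dimension. There the bounds of Theorem~\ref{thm:main} can differ by a factor of up to $d$, and Proposition~\ref{prop:irregular} shows that a different formula is needed. It would also be useful to have an analogue for other norms, or for moment bounds imposed in each direction. Finally, our results concern accuracy only. Whether a divergence such as $f_\beta$ gives adequate protection in a given application is a separate question.

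\appendix

\section{Proofs related to privacy definitions}

\subsection{Verification of Example~\ref{ex:regular}}\label{app:examples}

In (a), $\psi(u)=(1-u_0/u)_+$ with $u_0=e^\eps-1$. For $u>u_0$ we have $u\psi'(u)/\psi(u)=u_0/(u-u_0)$, so $u_*=2u_0$ works. In (b) and (d), the functions $\psi$ are respectively
\[
\frac{u}{(1+\sqrt{1+u})^2}=\tanh\Big(\frac{\log(1+u)}4\Big),\qquad\log(1+u),\qquad\log^\beta(1+u).
\]
In each case $\psi(u)/u$ is nonincreasing, so $u_*=0$ works. The function $f_\beta$ is convex because, for $t>1$, $f_\beta''(t)$ has the sign of $(t+1)\log t-(1-\beta)(t-1)\ge0$.

In (c), write $1+u=e^{2x}$. Then $\psi(u)=2\sinh(\lambda x)\sinh((\lambda-1)x)/\sinh x$, and
\[
\frac{u\psi'(u)}{\psi(u)}=\frac{\lambda\coth(\lambda x)+(\lambda-1)\coth((\lambda-1)x)-\coth x}{1+\coth x}.
\]
The function $a\mapsto a\coth(ax)$ is increasing. If $\lambda\ge2$, the numerator is thus at least $\coth x$, the ratio is at least $1/2$, and we take $u_*=\infty$. If $\lambda\le2$, the numerator is at most $2\coth2x\le1+\coth x$, and we take $u_*=0$.

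\subsection{Proof of Observation~\ref{obs}}\label{app:obs}

Let $y=|g-g'|/(g\wedge g')$. Then $H(u)\le\int|g-g'|\ind{y>u}$, while $\int|g-g'|\psi(y)\le2\alpha$ by~\eqref{eq:sym}. The first bound is Markov's inequality. For the second, let $\Theta=\sup_{z\le S}z/\psi(u(z))$. Where $\psi(y)$ is finite, each $z\le S$ with $u(z)<y$ satisfies $z\le\Theta\psi(y)$. Hence $\int_0^S\ind{y>u(z)}\,dz\le\Theta\psi(y)$, and Fubini's theorem gives the bound.

Inequality~\eqref{eq:chain1} follows by induction. Applying it in both directions shows that
\[
|P_K(E)-P_0(E)|\le\big((1+u)^K-1\big)\big(P_0(E)\wedge P_K(E)\big)+(1+u)^{K-1}\textstyle\sum_iH_i(u).
\]
Since $(1+u)^K-1\le Ku(1+u)^{K-1}$, this implies~\eqref{eq:chain2}.

\subsection{Proofs of Corollaries~\ref{cor:table} and~\ref{cor:beta}}\label{app:cor}

For each row of Table~\ref{tab} we check two statements.
\begin{enumerate}
\item[(I)] Some pair $(1,s)$ with $s\ge c\mu$ is admissible. If $a>0$, so is $(a,s)$ for every $s$.
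\item[(II)] Every admissible pair has $q\le Ca$ or $qs\le C\mu$.
\end{enumerate}
Together they give $R(N)\asymp(1\wedge N^{-1})+\min\{1,1/(Na),d/(N\mu)^2\}$. For $k\ge2$, the first summand contributes $1/n$ to $R^\star$. The second, multiplied by $(N/n)^{2-2/k}$, is nondecreasing up to $N_*=(\sqrt d/\mu)\vee(da/\mu^2)$ and nonincreasing afterwards. If $v\le1\wedge w$, then $N_*\le n$, and the value at $N_*$ is $v^{1-1/k}\wedge v^{1-2/k}w^{2/k}$. Otherwise the supremum is attained at $N=n$ and equals $1\wedge w$. In both cases the result is the minimum in~\eqref{eq:closed}.

In checking (I) and (II) we use $\frac12(1\wedge\ell)\le1-e^{-\ell}\le1\wedge\ell$ and $\log(1+q(e^\ell-1))\ge q\ell$. We also use that, for $\ell=s^2+st$,
\[
(1\wedge\ell)\ell\le s^2(1+t)^2\le3s^2e^{t^2/2},
\qquad\text{and}\qquad
(1\wedge\ell)\ell\ge s^2\ \text{ if }t\ge1.
\]

\paragraph{KL and Hellinger privacy}
In both cases $\psi(u)\le\log(1+u)$, so $(1,\sqrt{\alpha/3})$ is admissible. For Hellinger privacy $\psi\le1$, so every $(\alpha,s)$ is admissible too. Conversely, take $t=1$ in~\eqref{eq:adm}. For KL privacy this gives $(qs)^2\le2\alpha$. For Hellinger privacy it gives $q(1\wedge\ell)(1\wedge q\ell)\lesssim\alpha$. Thus $q\lesssim\alpha$ if $q\ell\ge1$, and $(qs)^2\lesssim\alpha$ otherwise.

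\paragraph{Differential and TV privacy}
As $\psi\le1$, the pairs $(\delta,s)$ and $(1,\delta/2)$ are admissible when $\delta>0$. If $\eps>0$, consider also $q=1$ and $s=\eps/(4\sqrt{\eps+\Lambda})$. The left side of~\eqref{eq:adm} vanishes unless $\ell>\eps$. In that case $st\ge\ell/2$, so $t^2>4\Lambda$. This forces $\Lambda<d$ and $\eps\le\delta e^{t^2/4}$, and the left side is at most $\ell\le\eps t/2\le\delta e^{t^2}$. This proves (I).

For (II) we may assume that $m=q(1\wedge s)\ge5e\delta$. Take $t^2=d\wedge\log(m/(5\delta))\ge1$. Then $q(1-e^{-\ell})\ge m/2>2\delta e^{t^2}$, so admissibility forces $\psi(q(e^\ell-1))<1/2$. Hence $q(e^\ell-1)\le2(e^\eps-1)$, and so $qs(s+t)\le2\eps$. Since $s\ge qs$ and $s^2\ge\log(1\vee s)$, we obtain
\[
(qs)^2\le2\eps\qquad\text{and}\qquad(qs)^2\Big(d\wedge\log\frac{qs}{5\delta}\Big)\le4\eps^2 .
\]
If $x\ge e$ and $x\sqrt{\log x}\le y$, then $x\lesssim y/\sqrt{\log(e+y)}$. The second inequality thus gives $(qs)^2\lesssim\eps^2/\Lambda$, and (II) follows.

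\paragraph{R\'enyi privacy}
Put $y=(\lambda-1)\eps$, so that $\alpha=e^y-1$. For $q=1$ the left side of~\eqref{eq:adm} equals $(1-e^{-\lambda\ell})(e^{(\lambda-1)\ell}-1)$. If $s=\eps/(2\sqrt{\eps+d})$, then $\ell\le\eps$, and this is at most $\alpha$. If $s^2=\eps/(4\lambda)$, then $(\lambda-1)\ell\le y/4+t^2/2$, and it is at most
\[
\lambda(\lambda-1)(1\wedge\ell)\ell\,e^{(\lambda-1)\ell}\le\tfrac34ye^{y/4}e^{t^2}\le\alpha e^{t^2}.
\]
This proves (I). For (II), take $t^2=d\wedge(1\vee y)$ and put $z=(\lambda-1)q\ell/2$. From $\psi(e^{2x}-1)\ge2\lambda\sinh((\lambda-1)x)$ we get
\[
\lambda(\lambda-1)(qs)^2\,\frac{\sinh z}{z}\le2ye^{y+t^2}.
\]
If $y\le1$, this gives $(qs)^2\lesssim\eps/\lambda$. If $y>1$ and $(qs)^2>\eps/\lambda$, it gives $z\lesssim y$, that is, $qs(s+t)\lesssim\eps$. Then $(qs)^2\lesssim\eps^2/(\eps+t^2)\le\mu^2$.

\paragraph{The divergences $f_\beta$}
For $s\ge1$ the pair $(s^{-2\beta}/2,s)$ is admissible, because $q\ell^\beta\le(1+t)/2$. Taking $s=1$ if $\beta\ge1/2$, and $s^{2-2\beta}=1\vee(d/n)$ otherwise, gives the upper bound on $R(n)$.

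Conversely, any pair with $qs\le3$ has $1/(nq)+d/(nqs)^2\gtrsim n^{-1}(1\vee d/n)$. If an admissible pair has $qs>3$, then $1+q(e^{s^2}-1)\ge e^{s^2/2}$, and~\eqref{eq:adm} at $t=0$ gives $q\le3s^{-2\beta}$. This requires $\beta<1/2$. Comparing a sum with a weighted geometric mean then yields
\[
\frac1{nq}+\frac d{(nqs)^2}\gtrsim\frac{s^{2\beta}}n+\frac{d}{n^2s^{2-4\beta}}\ge\frac1n\Big(1\vee\frac dn\Big)^\gamma .
\]

\section{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

We begin with a lemma that limits how much correlation a few Gaussian vectors can carry.

\begin{lemma}\label{lem:trunc}
If $\eta_1,\dots,\eta_M$ are i.i.d.\ $\normal(0,I_d)$ and $S>0$, then
\[
\E\sup_{\|y\|=1}\sum_{i=1}^M(\ip{y}{\eta_i}-S)_+\le\frac d{2S}+Me^{-S^2/8}.
\]
\end{lemma}

\begin{proof}
We use the comparison behind Chevet's inequality. For unit $y$ and $h\in\{0,1\}^M$, let
\[
F_{y,h}=\sum_ih_i\ip y{\eta_i}-S\|h\|^2,\qquad
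F'_{y,h}=\|h\|\ip y{G}+\ip h{G'}-S\|h\|^2,
\]
where $G,G'$ are independent standard Gaussian vectors. The supremum in the lemma is $\sup F$. The processes have equal means. The variance of the increment of $F'$ between $(y,h)$ and $(y',h')$ exceeds that of $F$ by
\[
(\|h\|-\|h'\|)^2+2\big(\|h\|\|h'\|-\ip h{h'}\big)\big(1-\ip y{y'}\big)\ge0 .
\]
Under these two conditions the Sudakov-Fernique inequality~\cite[Theorem 2.2.3]{AT} gives $\E\sup F\le\E\sup F'$. Since $\|h\|\|G\|\le S\|h\|^2/2+\|G\|^2/(2S)$, we have $\sup F'\le\|G\|^2/(2S)+\sum_i(G'_i-S/2)_+$. Taking expectations proves the lemma.
\end{proof}

Suppose now that the conclusion of the theorem fails. The constants $C$ below do not depend on $c_0$, which we choose at the end.

\paragraph{Step 1: the prior}
Let $A=2^{25}$, assume $c_0\le(128A)^{-2}$, and put
\[
\tau=\frac{\sigma}{\sqrt d}\le1,\quad D=\frac d\sigma\ge t,\quad S=20\sigma,\quad\eps=2\mu t,\quad\pi=\frac Nn,\quad\bar u=u(S).
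\]
By assumption $\kappa N\mu\le c_0D$. We use $J=\lceil AD/t\rceil$ clusters, each with $b=\lceil De^{S^2/16}/J\rceil$ atoms, and write $M=Jb$. Then
\begin{equation}\label{eq:sizes}
\frac A{\tau^2}\le\frac{AD}t\le J\le\frac{2AD}t,\qquad
De^{S^2/16}\le M\le2De^{S^2/16},\qquad
\frac{N\bar u}M\le1 .
\end{equation}
The upper bound on $M$ uses $e^{25}\ge2A$. The last inequality holds because $\eps\le2\sigma^2$, so that $N\bar u/M\le(N\eps/D)e^{\eps-S^2/32}\le2\sigma e^{-10\sigma^2}$.

Draw independently $\xi\sim\normal(0,\tau^2I_d)$ and $\zeta_j,\eta_{jl}\sim\normal(0,I_d)$ for $j\le J$ and $l\le b$. Define the atoms $a_{jl}=\xi+\zeta_j+\eta_{jl}$. Let $P$ put mass $1-\pi$ at $0$ and mass $\pi/M$ at each point $\pi^{-1/k}\sign(a_{jl})/\sqrt d$, where signs are coordinatewise and $\sign(0)=1$. (Signs of Gaussian vectors are also used to obtain bounded data in~\cite{FLT}.) Every such $P$ lies in $\mathcal P_k$. We generate the sample from i.i.d.\ labels $I=(I_1,\dots,I_n)$, independent of the Gaussian variables. Each label equals $0$ with probability $1-\pi$, and equals each pair $(j,l)$ with probability $\pi/M$. Finally, let $U=\sign(\widehat\theta)/\sqrt d$, a unit vector.

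\paragraph{Step 2: accuracy forces correlation}
Let $Y=\sqrt d\,\pi^{1/k-1}\widehat\theta$ and $\bar a=M^{-1}\sum_{j,l}\sign(a_{jl})$. The assumed risk bound gives $\E\|Y-\bar a\|^2\le c_0\tau^2d$. Given $\xi$, the vector $\bar a$ is an average of $J$ independent vectors in $[-1,1]^d$ with mean $m$, where $m_i=\operatorname{erf}(\xi_i/2)$. Hence
\[
\E\|Y-m\|^2\le2c_0\tau^2d+2d/J\le4\tau^2d/A.
\]
If $|\xi_i|\ge\tau/128$ and $\sign(Y_i)\ne\sign(\xi_i)$, then $|Y_i-m_i|\ge|m_i|\ge\tau/256$. The probability of a sign error, averaged over coordinates, is therefore at most $1/128+4\cdot256^2/A=1/64$. By Cauchy-Schwarz,
\[
\E\ip U\xi\ge\tau\sqrt d\,\big(\sqrt{2/\pi_0}-2/8\big)\ge\tau\sqrt d/2,
\]
where $\sqrt{2/\pi_0}=0.79\ldots$ is the mean absolute value of a standard normal variable. The Gaussian vector $\sum_j\zeta_j-\xi/\tau^2$ is uncorrelated with every atom, so it is independent of $U$. Thus $\sum_j\E\ip U{\zeta_j}=\E\ip U\xi/\tau^2\ge D/2$.

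Let $\mathcal G$ be generated by $\xi$, the atoms, $I$ and $U$, and put $\widehat\zeta_j=(b+1)^{-1}\sum_l(a_{jl}-\xi)$. Gaussian conditioning gives
\begin{equation}\label{eq:identity}
\E[\zeta_j\mid\mathcal G]=\widehat\zeta_j,
\qquad\text{and hence}\qquad
\E\Big[\sum_l\eta_{jl}\Bigm|\mathcal G\Big]=(b+1)\widehat\zeta_j-b\,\widehat\zeta_j=\widehat\zeta_j .
\end{equation}
In particular, $T_j=\ip U{\widehat\zeta_j}$ satisfies $\sum_j\E T_j\ge D/2$.

\paragraph{Step 3: from clusters to atoms}
Let $t_1=t/(64A)$, so that $Jt_1\le D/32$. We are in the \emph{cluster case} if $t_1\ge1$ and $N\ge J$. In that case let $\chi$ equal $0$ on $(-\infty,t_1]$, equal $1$ on $[2t_1,\infty)$, and be linear in between. Otherwise let $\chi\equiv1$. In both cases $T_j\le2t_1+\chi(T_j)T_j$, and $\chi$ is $t_1$-Lipschitz. By~\eqref{eq:identity},
\[
\E[\chi(T_j)T_j]=\sum_l\E[\chi(T_j)\ip U{\eta_{jl}}].
\]
Write $[\,\cdot\,]_S$ for projection onto $[-S,S]$, and define $\phi_{jl}(y)=\chi(\ip y{\widehat\zeta_j})\,[\ip y{\eta_{jl}}]_S$. By Lemma~\ref{lem:trunc} and~\eqref{eq:sizes}, the projection lowers the sum over $j,l$ by at most $D/40+2De^{-25}\le D/16$ in expectation. Therefore $\sum_{j,l}\E\phi_{jl}(U)\ge3D/8$.

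Let $U_{jl}$ be computed as $U$ is, after replacing every observation with label $(j,l)$ by $0$. The vector $\eta_{jl}$ is independent of $U_{jl}$, $I$ and the other Gaussian variables. Hence $Z=\ip{U_{jl}}{\eta_{jl}}$ is standard normal given all of these, and $\ip{U_{jl}}{\widehat\zeta_j}=T_0+Z/(b+1)$ with $T_0$ independent of $Z$. As $\E[Z]_S=0$, the Lipschitz bound gives $\E\phi_{jl}(U_{jl})\le t_1/(b+1)$. These terms sum to at most $Jt_1\le D/32$, so
\begin{equation}\label{eq:gap}
\sum_{j,l}\big(\E\phi_{jl}(U)-\E\phi_{jl}(U_{jl})\big)\ge D/4 .
\end{equation}

\paragraph{Step 4: large cluster correlations are rare}
Fix $(j,l)$. Let $K$ be the number of labels equal to $(j,l)$, and let $L$ be the number of labels in cluster $j$. Define the functions of the labels
\[
\omega=K(1+\bar u)^{K-1},\qquad
\rho=\P(\phi_{jl}(U)\ne0\mid I)\vee\P(\phi_{jl}(U_{jl})\ne0\mid I).
\]
We claim that
\begin{equation}\label{eq:rare}
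\E\omega\le\frac{eN}M\qquad\text{and}\qquad\E[\omega\rho]\le\frac{CN}M\Big(\frac1{t^2}+\frac JN\Big).
\end{equation}
The first bound follows from $\E\omega=(N/M)(1+\bar u\pi/M)^{n-1}$ and~\eqref{eq:sizes}. Outside the cluster case the second follows from $\rho\le1$.

In the cluster case, $AD/t\le N\le c_0D/\mu$. Thus $t>1\vee\mu$, and~\eqref{eq:B} applies. If all observations in cluster $j$ are replaced by $0$, the output is independent of $\widehat\zeta_j\sim\normal(0,\frac b{b+1}I_d)$ given $I$. The inner product of the resulting unit vector with $\widehat\zeta_j$ then exceeds $t_1$ with probability at most $e^{-t_1^2/2}$. This sample is within $L$ changes of the samples that define $U$ and $U_{jl}$. On the event $L\le4N/J$ we have $L\eps\le c_0t^2$. Apply~\eqref{eq:chain1} with $u=u(0)$, conditionally on $I$ and the Gaussian variables, and then average over the latter. On this event we obtain
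\[
\rho\le e^{L\eps}\big(e^{-t_1^2/2}+2L\eps e^{-t^2}\big)\le e^{-t_1^2/4}+2t^2e^{-t^2/2}\le C/t^2 .
\]
For the complementary event, write $K=\sum_i\ind{I_i=(j,l)}$ and absorb the factor $(1+\bar u)^{K-1}$ into the law of the other $n-1$ labels. This gives
\[
\E[\omega\ind{L>4N/J}]=\E[\omega]\;\P(1+L'>4N/J),\qquad
L'\sim\mathsf{Binomial}\Big(n-1,\frac{\pi/J+\bar u\pi/M}{1+\bar u\pi/M}\Big).
\]
The mean and variance of $L'$ are at most $N/J+1\le2N/J$. By Chebyshev's inequality the probability is at most $2J/N$, which proves~\eqref{eq:rare}.

\paragraph{Step 5: privacy for one atom}
For $0\le z\le S$, let
\[
\Delta_\pm(z)=\big|\P(\pm\phi_{jl}(U)>z\mid I)-\P(\pm\phi_{jl}(U_{jl})>z\mid I)\big| .
\]
This vanishes when $K=0$, so $\Delta_\pm(z)\le\omega\rho\le\omega\sqrt\rho$. The second probability is at most $\rho\wedge e^{-z^2/2}\le\sqrt\rho\,e^{-z^2/4}$. The two samples are joined by a chain of $K$ neighboring pairs, with associated functions $H_1,\dots,H_K$. Apply~\eqref{eq:chain2} with $u=u(z)$, conditioning as in Step 4, and combine it with the preceding bounds:
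\[
\Delta_\pm(z)\le\omega\sqrt\rho\,\min\{1,(e^\eps-1)e^{-z^2/8}\}+(1+\bar u)^{K-1}\,\E\Big[\sum_{i=1}^KH_i(u(z))\Bigm|I\Big].
\]
The integral of the minimum over $z\ge0$ is at most $C(\eps\wedge\sqrt\eps)$. Integrating over $[0,S]$ and using~\eqref{eq:A}, we find
\[
\E\phi_{jl}(U)-\E\phi_{jl}(U_{jl})\le C(\eps\wedge\sqrt\eps)\,\E[\omega\sqrt\rho]+2\kappa\mu\,\E\omega .
\]
By Cauchy-Schwarz and~\eqref{eq:rare}, $\E[\omega\sqrt\rho]\le C(N/M)(1/t+\sqrt{J/N})$. Now sum over the $M$ atoms and use $J\eps\le4AD\mu$. The left side of~\eqref{eq:gap} is at most
\[
C\big(N\eps/t+\sqrt{NJ\eps}+\kappa N\mu\big)\le C\big(\kappa N\mu+\sqrt{DN\mu}\big)\le C\sqrt{c_0}\,D .
\]
For a small enough universal $c_0$ this contradicts~\eqref{eq:gap}. \qed

\section{Proofs of upper bounds}

Both constructions use the following properties of the noise~\eqref{eq:noise}.

\begin{lemma}\label{lem:noise}
We have $\E\|W\|^2\le5d$. For $h\ne0$, the variable $Z=\ip{\nabla V(W)}h/\|h\|$ satisfies
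\[
V(W+h)-V(W)\le\|h\|Z+\tfrac12\|h\|^2,\qquad|Z|\le\sqrt d,\qquad\E e^{\lambda Z}\le e^{\lambda^2/2}\ \ (\lambda\in\R).
\]
Moreover, $\E e^{Z^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}
Since $\nabla V(w)=dw/V(w)$, we have $\|\nabla V\|\le\sqrt d$ and $\nabla^2V\preceq I_d$. These give the first two inequalities in the display. For any vector $h'$,
\[
1=\E e^{V(W)-V(W+h')}\ge\E e^{-\ip{\nabla V(W)}{h'}-\|h'\|^2/2},
\]
which gives the third. Averaging the third over $\lambda\sim\normal(0,1/2)$ bounds $\E e^{Z^2/4}$. Finally, integration by parts with the vector field $V(w)w$ gives $\E\|W\|^2=\E[V(W)+\|W\|^2/V(W)]\le2\E V(W)$. By Jensen's inequality, $x=\E\|W\|^2/d$ satisfies $x\le2\sqrt{1+x}$, so $x\le5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The constant estimator is private and has risk at most $1$, so assume $R^\star<1/2$.

\paragraph{Accuracy}
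When $k<\infty$, a point that is not retained satisfies $\|x\|\le\sqrt{2R^\star}\|x\|^k$, so the squared bias is at most $2R^\star$. When $k=\infty$ there is no bias. By~\eqref{eq:choice}, the first term in~\eqref{eq:est} has variance at most $24R^\star\,\E r(X)^k\le48R^\star$. By Lemma~\ref{lem:noise}, the noise contributes at most $CR^\star$.

\paragraph{Privacy}
Consider neighbors whose differing entries are $x$ and $x'$. The two outputs arise by applying a common random map to $W+Bh$ and to $W+B'h'$. Here $B\sim\mathsf{Bernoulli}(q/12)$ and, by~\eqref{eq:choice}, $\|h\|\le s/2$, where $(q,s)=(q(x),s(x))$. The primed quantities are defined in the same way. If a point is not retained, its shift is $0$, and the corresponding terms below vanish.

Relative to $\nu$, the density of $W+Bh$ is $g=1+\frac q{12}(e^L-1)\ge\frac12$, where $L(y)=V(y)-V(y-h)$. Put $\Delta=q|e^L-1|$. Then $|g-g'|\le(\Delta\vee\Delta')/6$. By data processing and~\eqref{eq:sym}, the divergence between the outputs is at most
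\[
\tfrac16\,\E_\nu[\Delta\psi(\Delta)+\Delta'\psi(\Delta')].
\]
Let $\Gamma(\ell)$ denote the left side of~\eqref{eq:adm} for $\ell>0$, and let $\Gamma(\ell)=0$ for $\ell\le0$. This function is nondecreasing, and $\Delta\psi(\Delta)\le e^L\Gamma(L)+\Gamma(-L)$. The symmetry of $\nu$, Lemma~\ref{lem:noise} and admissibility at $t=|Z|/2$ give
\[
\E_\nu[\Delta\psi(\Delta)]\le2\,\E\,\Gamma\big(V(W+h)-V(W)\big)\le2\,\E\,\Gamma(s^2+s|Z|/2)\le2\alpha\,\E e^{Z^2/4}\le2\sqrt2\,\alpha .
\]
The same bound holds for $\Delta'$, so the divergence is at most $4\sqrt2\,\alpha/6\le\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:irregular}}\label{app:irregular}

Here $\psi=1$ on $(0,4]$ and $\psi=\infty$ on $(4,\infty)$. Take $n=\lceil\sqrt d\,e^{4\sqrt d}\rceil$, $q=\sqrt d/n$, $s=d^{1/4}$ and $\alpha=3q$.

Let $(q',s')$ be admissible with $q'\ge1/n$. Condition~\eqref{eq:adm} at $t=\sqrt d$ gives $s'\sqrt d\le\log(1+4n)$, so $s'\le C$. At $t=1$ it then gives $q's'\le C\alpha$, that is, $nq's'\le C\sqrt d$. Hence $R^\star=R(n)\ge c$.

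For the upper bound, first replace any observation outside the unit ball by $0$, and call the resulting sample $x$. Let $g_x$ be the density of $Y=W+s\sum_iB_ix_i$, where the $B_i$ are i.i.d.\ $\mathsf{Bernoulli}(q)$. The estimator $Y/(nqs)$ has risk at most $1/(nq)+5d/(nqs)^2=6/\sqrt d$, and neighboring densities are within $q$ in total variation. To bound likelihood ratios as well, we use an envelope of the kind in~\cite{BCSZ}:
\[
\widetilde g_x=\min_{T\subset\{1,\dots,n\}}4^{|T|}g_{x\setminus T}\le g_x,
\]
where $x\setminus T$ has the entries in $T$ set to $0$. Since $g_x\ge(1-q)g_{x\setminus\{i\}}$ for every sample,
\begin{equation}\label{eq:envelope}
(1-q)\,\widetilde g_{x\setminus\{i\}}\le\widetilde g_x\le4\,\widetilde g_{x\setminus\{i\}} .
\end{equation}

We claim that $\int\widetilde g_x\ge1-q$. Let $b_i(y)=\P(B_i=1\mid Y=y)$. As $V$ is $\sqrt d$-Lipschitz, Jensen's inequality gives
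\[
\frac{g_{x\setminus T}(y)}{g_x(y)}\ge\E\big[e^{-s\sqrt d\sum_{i\in T}B_i}\bigm|Y=y\big]\ge e^{-d^{3/4}\sum_{i\in T}b_i(y)} .
\]
Thus $\widetilde g_x(y)=g_x(y)$ whenever $\max_ib_i(y)\le d^{-3/4}$. Let $g^0,g^1$ be the densities of $Y$ given $B_i=0$ and $B_i=1$. From $g_x\ge g^0/2$, data processing and Lemma~\ref{lem:noise},
\[
\E b_i(Y)^3\le4q^3\int\frac{(g^1)^3}{(g^0)^2}\le4q^3\,\E e^{2(V(W+sx_i)-V(W))}\le4q^3e^{3\sqrt d}.
\]
By Markov's inequality and a union bound, $\P(\max_ib_i(Y)>d^{-3/4})\le4d^{11/4}e^{-\sqrt d}q$. This is at most $q$ for large $d$, which proves the claim.

Now draw $Y$ from the density proportional to $\widetilde g_x$ instead. This density is at most $g_x/(1-q)$, so the risk is at most $12/\sqrt d$. It is within $q$ of $g_x$ in total variation, so neighboring outputs are within $3q=\alpha$. By~\eqref{eq:envelope}, their likelihood ratios are at most $4/(1-q)^2\le5$. The resulting channel is therefore $(f,\alpha)$-private. \qed

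\end{document}
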